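# Nearly Optimal Convex Relaxations for Products of Univariate Functions and Single-Use Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method is proposed for approximating the convex and concave envelopes of a product of $N$ continuous univariate functions over an arbitrary box. For every $\epsilon\in(0,1]$ it gives a linear program with $O(N^3/\epsilon^2)$ inequalities whose error is at most $\epsilon$ times the largest gap between the two envelopes. This size does not depend on the box, the factors or their signs. The same accuracy is attained for single-use expressions built from univariate functions by sums, products and polynomials, with size polynomial in $N$, $1/\epsilon$ and the degree. For sums of $w$ products it is attained with size $N(Nw/\epsilon)^{O(w)}$. A refinement, built for one prescribed interior point, measures the error against the gap at that point. In the other direction, for $\epsilon$ below a small multiple of $w^{-8}$, some sums of $w$ products in $O(w^2\log^2(1/\epsilon))$ variables require size $(1/\epsilon)^{\Omega(w)}$. The exact envelope of $x_1\cdots x_N$ on a positive box is NP-hard to evaluate and can require size $2^{\Omega(\sqrt N)}$. Finally, for single-use equations with arbitrary continuous operations, polynomially many exact interval operations separate a point from the convex hull of the solution set, with tolerance $\epsilon$ relative to the box.

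**Keywords:** Global optimization, convex envelopes, products of univariate functions, single-use expressions, extended formulations

## 1. Introduction

A branch and bound method for locating all solutions of a nonlinear system discards a box when a convex relaxation shows that the box contains no solution. The best convex lower bounding function of a term is its convex envelope, which is seldom available. Maranas and Floudas [17] singled out products of univariate functions as a class covering many terms met in applications. They bounded such a product two factors at a time, counted the orders in which this can be done, and combined all orders for three factors. This leaves the question of how close a relaxation of manageable size can come to the envelope when there are many factors.

For constant bounds the question has a classical answer. Interval arithmetic gives the exact range of every *single-use* expression, that is, one in which each variable occurs once [22]. This paper develops a counterpart for convex bounds. Earlier work can be grouped into (i) explicit envelopes; (ii) recursive relaxations; and (iii) discretization schemes.

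Explicit envelopes are known for bilinear terms [19], [3] and trilinear terms [20]. For $x_1\cdots x_N$ they are known on special boxes, such as symmetric boxes, positive boxes with a common ratio of bounds, and nonnegative boxes with one nonzero lower bound [1], [31], [15]. Supermodularity gives the concave envelope on nonnegative boxes [30]. On a general box one has a linear program over all $2^N$ vertices [26]. An explicit description is listed as open in [31] even for $[-1,r]^N$.

Recursive relaxations are small, and they are exact on certain boxes [28], [16]. Their volumes have been compared for three factors [29], and they have been strengthened by using estimators or outer approximations of the factors [13], [33]. To our knowledge, none of these has been shown to approach the envelopes arbitrarily closely on all boxes while remaining of polynomial size.

Discretization schemes round intermediate results, as in the approximation scheme for the knapsack problem [14]. The idea has been used for functions of a few linear forms [21], tensor networks [2], polynomial programs of small treewidth [6], and decision diagrams [8]. The resulting dynamic programs can be written as linear programs [18]. Where guarantees are available, the error is measured against values, ranges or coefficients. On a box of diameter $\delta$, however, a smooth function typically has range of order $\delta$, whereas its envelopes are only $O(\delta^2)$ apart. At fixed size, such guarantees therefore say little about small boxes.

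The proposed approach also rounds intermediate results, but it charges each rounding with its exact effect at a reference point. What remains uncharged is a mixed second difference of the function, and such differences are bounded by the gap between the envelopes. The results are as follows.

1. Three classes of functions, defined in Section 3, have linear relaxations whose error is at most $\epsilon$ times the largest gap (Theorem 1). They include products of univariate functions, sums of $w$ such products, and single-use expressions with polynomial operations. For fixed $w$, the size is polynomial in $N$, $1/\epsilon$ and the degree of the operations.
2. For one prescribed interior point, the error can be made at most $\epsilon$ times the gap at that point (Theorem 2).
3. For small $\epsilon$, the exponent of $1/\epsilon$ for sums of $w$ products is optimal up to a constant factor. Exact envelopes are intractable already for $x_1\cdots x_N$ (Theorems 3 and 4).
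4. For single-use equations with arbitrary continuous operations, exact interval operations approximate the convex hull of the solution set relative to the box (Theorem 5). For this larger class, accuracy relative to the gap is NP-hard (Theorem 6).

The notion of accuracy is made precise in the next section.

## 2. Problem Description

Let $F$ be continuous on a box $B=\prod_{i=1}^N[x_i^L,x_i^U]$ with nonempty interior, where $N\ge2$. Let $K$ be the convex hull of the graph of $F$. Its fiber over $\mathbf x$ is the interval $[\phi(\mathbf x),\Phi(\mathbf x)]$, where $\phi$ and $\Phi$ are the convex and concave envelopes. Define

$$\gamma(\mathbf x)=\Phi(\mathbf x)-\phi(\mathbf x),\qquad \Gamma=\max_{\mathbf x\in B}\gamma(\mathbf x).$$

A closed convex set $R\subseteq B\times\mathbb R$ is an **$\epsilon$-relaxation** of $F$ if it contains the graph of $F$ and

$$\phi(\mathbf x)-\epsilon\Gamma\;\le\;t\;\le\;\Phi(\mathbf x)+\epsilon\Gamma\qquad\text{for all }(\mathbf x,t)\in R. \tag{1}$$

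The **size** of $R$ is the least number of inequalities describing a polyhedron of which $R$ is a projection. Three elementary properties will be used.

**Property 1.** If the variables are split into two groups and $(y,z),(y',z')\in B$, then

$$|F(y,z)-F(y,z')-F(y',z)+F(y',z')|\le2\Gamma .$$

Indeed, the averages of $F$ over the two diagonals of this rectangle lie in the fiber of $K$ over their common midpoint.

**Property 2.** Along any segment in $B$, the function $F$ differs from its chord by at most $\Gamma$, because both values lie in the same fiber of $K$.

**Property 3.** The function $\gamma$ is concave and nonnegative. Hence its value at the center of $B$ is at least $\Gamma/2$. Comparison with a pyramid of height $\Gamma$ gives $\operatorname{vol}K\ge\Gamma\operatorname{vol}B/(N+1)$.

Condition (1) controls the usual measures of quality. The maximum separation $\max_{(\mathbf x,t)\in R}|t-F(\mathbf x)|$, which governs convergence in [17], is at least $\Gamma/2$ for $K$. For an $\epsilon$-relaxation it is therefore within a factor $1+2\epsilon$ of the least possible value. By Property 3, the volume is within a factor $1+2(N+1)\epsilon$ of the least possible value.

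Consider next equations $h_j(\mathbf x)=0$ on $B$, together with convex constraints $\mathbf x\in X$. Following [17], the box is discarded if the following problem has a positive value:

$$\min\ s\quad\text{subject to}\quad (\mathbf x,t_j)\in R_j,\quad |t_j|\le s\ \ \text{for all } j,\quad \mathbf x\in X. \tag{R}$$

If each $R_j$ is an $\epsilon$-relaxation of $h_j$, this value is within $\epsilon\max_j\Gamma(h_j)$ of the one obtained with exact envelopes. The functions for which small $\epsilon$-relaxations will be constructed are described next.

## 3. Products of Univariate Functions and Related Expressions

A **grouping** is a rooted binary tree whose leaves are the $N$ variables. For a node $v$, let $B_v$ be the box of the variables below $v$. A point of $B$ is written $(y,z)$, where $y\in B_v$ and $z$ contains the other variables. Three types of continuous functions are considered.

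**Type A (rank $w$).** For some grouping, every non-root node has a continuous map $s_v:B_v\to\mathbb R^w$ such that $F(y,z)$ is an affine function of $s_v(y)$ for each fixed $z$.

Every sum of $w$ products,

$$F(\mathbf x)=\sum_{k=1}^w\prod_{i=1}^N f_{ki}(x_i),$$

is of this type for every grouping: $s_v$ lists the $w$ partial products. The general case corresponds to the tree format for tensors [12].

**Type B (degree $d$).** For some grouping, every non-root node has a continuous function $s_v:B_v\to\mathbb R$ such that $F(y,z)$ is a polynomial of degree at most $d$ in $s_v(y)$ for each fixed $z$.

The main example is a single-use expression of the following kind. Its leaves are continuous functions $f_i(x_i)$. Each internal node maps the values $a,b$ of its children to $p_v(a+b)$ or $p_v(ab)$, where $p_v$ is a nonconstant polynomial. Then $s_v$ is the value of the subexpression at $v$, and $d$ is the largest product of the degrees of the $p_v$ along a path to the root. A product of univariate functions has $d=1$ for every grouping. This includes the trilinear, fractional and generalized polynomial terms of [17], on boxes where they are continuous.

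**Type C.** $F(\mathbf x)=g\big(\sum_i f_i(x_i)\big)$, where the $f_i$ are continuous and $g$ is continuous and either convex or concave. Any grouping may be used.

Each type is inherited by sub-boxes. For $0<\eta\le1$ put

$$Q(\eta)=\begin{cases}(4\lceil w/\eta\rceil)^w&\text{for type A},\\ \lceil d^2/\eta\rceil&\text{for type B},\\ \lceil1/\eta\rceil&\text{for type C},\end{cases}$$

where $w,d\ge1$. The *oscillation* of a function on a set is its maximum minus its minimum. A *difference of sections* at $v$ is a function $H(y)=F(y,z)-F(y,z')$. By Property 1, its oscillation on $B_v$ is at most $2\Gamma$.

LEMMA 1 *Let $v$ be a non-root node. Every nonempty compact set $C\subseteq B_v$ is a union of at most $Q(\eta)$ compact classes, on each of which every difference of sections has oscillation at most $2\eta\Gamma$.*

**Proof:** *Type A.* Fix $a_0\in s_v(C)$, and let $e\le w$ be the dimension of the span of $s_v(C)-a_0$. If $e=0$, one class suffices. Otherwise choose $a_1,\dots,a_e\in s_v(C)$ so that every $a\in s_v(C)$ has the form

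$$a=a_0+\sum_{j=1}^e c_j(a_j-a_0),\qquad |c_j|\le2 .$$

By Cramer's rule, a basis $(a_j-a_0)$ of largest absolute determinant has this property. It is a barycentric spanner in the sense of [4].

Put $q=\lceil w/\eta\rceil$ and cut $[-2,2]^e$ into $(4q)^e$ cubes of side $1/q$. The classes are their preimages in $C$. A difference of sections is an affine function of $s_v$, and its values at $a_j$ and $a_0$ differ by at most $2\Gamma$. On one class it therefore varies by at most $2\Gamma w/q\le2\eta\Gamma$.

*Type B.* Let $I$ be the smallest interval containing $s_v(C)$. If $I$ is a point, one class suffices. Since $B_v$ is connected, $I\subseteq s_v(B_v)$. Thus $H=p(s_v)$, where $p$ has degree at most $d$ and oscillation at most $2\Gamma$ on $I$. Markov's inequality states that

$$\max_I|p'|\le\frac{2d^2}{|I|}\max_I|p| .$$

Applied to $p$ minus the midpoint of its range, it gives $|p'|\le2d^2\Gamma/|I|$. It suffices to cut $I$ into $\lceil d^2/\eta\rceil$ equal parts.

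*Type C.* Replacing $F$ by $-F$ if necessary, assume that $g$ is convex. Let $s$ be the sum of the $f_i$ below $v$, and let the sum of the others range over $[a^L,a^U]$. For $s<s'$, the increment $g(s'+a)-g(s+a)$ is nondecreasing in $a$. Consequently the increment of any difference of sections is bounded in absolute value by that of

$$H^*=g(s+a^U)-g(s+a^L).$$

The function $H^*$ is itself a difference of sections. It suffices to cut its range into $\lceil1/\eta\rceil$ equal parts. ■

The next lemma replaces each interval by finitely many points, without any smoothness assumption.

LEMMA 2 *For each $i$ there is a set $T_i\subseteq[x_i^L,x_i^U]$ of at most $2Q(\eta)\lceil1/\eta\rceil$ points with the following property. Every $t\in[x_i^L,x_i^U]$ is a convex combination $\theta t^-+(1-\theta)t^+$ of points of $T_i$ such that, for all values $z$ of the other variables,*

$$|F(t,z)-\theta F(t^-,z)-(1-\theta)F(t^+,z)|\le4\eta\Gamma . \tag{2}$$

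*If $F$ is affine in $x_i$, the two end points suffice. If $F$ is a polynomial of degree at most $D\ge1$ in $x_i$, a uniform grid with $D^2\lceil\eta^{-1/2}\rceil$ steps also has property (2).*

**Proof:** Let $z^L$ be the vector of lower bounds of the other variables. Let $\psi$ be $F(\cdot,z^L)$ minus its chord over the whole interval. By Property 2, $\psi$ has oscillation at most $2\Gamma$. Cut its range into $\lceil1/\eta\rceil$ equal closed parts, and intersect their preimages with the classes given by Lemma 1 for the whole interval. Let $T_i$ contain the smallest and the largest point of every nonempty intersection.

Given $t$, take $t^-$ and $t^+$ from an intersection containing $t$. The function $F(\cdot,z)$ is the sum of an affine function, $\psi$, and a difference of sections. The affine function contributes nothing to the left side of (2). Each of the other two contributes at most $2\eta\Gamma$.

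The affine case is immediate. In the polynomial case, let $l$ be the length of the interval. Property 2 and two applications of Markov's inequality bound the second derivative of $F(\cdot,z)$ by $4D^4\Gamma/l^2$. Linear interpolation with $M$ equal steps then has error at most $D^4\Gamma/(2M^2)$. For the stated $M$ this is at most $\eta\Gamma/2$. ■

These two lemmas are the only places where the type of $F$ affects the accuracy of the following procedure.

## 4. Procedure for Constructing the Relaxation

### 4.1. Description

The grouping is traversed from the leaves to the root. At each node, the assignment of the variables below it is replaced by one of at most $Q$ representatives. This changes $F$ by an amount that may be much larger than $\Gamma$. The change is therefore evaluated with the other variables at their lower bounds and recorded as a charge. By Lemma 1, the true change differs from the charge by only a small fraction of $\Gamma$. The convex hull of the graph of the total charge has a small linear description, which is finally widened by a margin.

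### 4.2. Algorithmic Steps

**STEP 0 - *Initialization***

Select $\epsilon\in(0,1]$. Set $\eta=\epsilon/(64N)$ and $Q=Q(\eta)$.

**STEP 1 - *Sampling***

For each leaf $i$, take the set $T_i$ of Lemma 2 as its set $C_i$ of candidates. Put $T=T_1\times\dots\times T_N$.

**STEP 2 - *Representatives***

Proceed from the leaves upward. At a non-root node $v$, split $C_v$ into classes by Lemma 1, assigning each candidate to one class. Choose one representative in each nonempty class. Let $S_v$ be the set of representatives, and let $\pi_v:C_v\to S_v$ send each candidate to its representative. A node $p$ with children $v,v'$ has candidates $C_p=S_v\times S_{v'}$.

**STEP 3 - *Charges***

At the root $o$, put $c_o(y)=F(y)$ for $y\in C_o$. At every other node, put

$$c_v(y)=F(y,z^L)-F(\pi_v(y),z^L),\qquad y\in C_v,$$

where $z^L$ contains the lower bounds of the variables not below $v$.

**STEP 4 - *Linear Description***

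Introduce a variable $\lambda_{v,y}\ge0$ for each node $v$ and each $y\in C_v$. Let $P$ be the projection onto $(\mathbf x,t)$ of the system

$$\begin{aligned}
&\sum_{y\in C_o}\lambda_{o,y}=1,\\
&\sum_{y\in C_v:\ \pi_v(y)=r}\lambda_{v,y}\;=\sum_{y\in C_p:\ y|_v=r}\lambda_{p,y}\qquad\text{for } v \text{ with parent } p,\ r\in S_v,\\
&x_i=\sum_{y\in C_i}y\,\lambda_{i,y},\qquad t=\sum_v\sum_{y\in C_v}c_v(y)\,\lambda_{v,y}.
\end{aligned}\tag{P}$$

Here $y|_v$ denotes the coordinates of $y$ below $v$.

**STEP 5 - *Margin***

Compute the length $G$ of the fiber of $P$ over the center of $B$ by solving two linear programs. Return

$$R=\{(\mathbf x,t+u):\ (\mathbf x,t)\in P,\ |u|\le\epsilon G/2\}.$$

### 4.3. Accuracy and Size

We speak of **rational polynomial data** in the following situation. The box and $\epsilon$ are rational. The function is given either as a sum of $w$ products or as a single-use expression of the kind described under type B. All its univariate functions are polynomials, given by full lists of rational coefficients.

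THEOREM 1 *Let $F$ be of type A, B or C on any box, and let $0<\epsilon\le1$. Then $F$ has an $\epsilon$-relaxation of size at most $3NQ^2$, where $Q=Q(\epsilon/(64N))$. In particular, the following sizes suffice:*

| Function | Size |
|---|---|
| $x_1x_2\cdots x_N$ | $O(N^2/\epsilon)$ |
| product of continuous univariate functions, or type C | $O(N^3/\epsilon^2)$ |
| type B of degree $d$ | $O(N^3d^4/\epsilon^2)$ |
| type A of rank $w$ | $3N(260Nw/\epsilon)^{2w}$ |

*For rational polynomial data, an $\epsilon$-relaxation can be computed in time polynomial in $Q$ and the length of the data.*

**Proof:** *(i) The total charge.* A point $\mathbf x\in T$ determines a *run*, consisting of one candidate $y_v$ at each node. At the leaves $y_i=x_i$. At a node $p$ with children $v,v'$,

$$y_p=(\pi_v(y_v),\pi_{v'}(y_{v'})).$$

Define $\tilde F(\mathbf x)=\sum_vc_v(y_v)$.

Starting from $\mathbf x$, process the non-root nodes with children before parents. When $v$ is reached, the current point has the form $(y_v,z_v)$. Replace it by $(\pi_v(y_v),z_v)$. The last point obtained is $y_o$, so

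$$F(\mathbf x)=F(y_o)+\sum_{v\ne o}\big[F(y_v,z_v)-F(\pi_v(y_v),z_v)\big].$$

The bracket for $v$ equals $c_v(y_v)+H(y_v)-H(\pi_v(y_v))$, where $H=F(\cdot,z_v)-F(\cdot,z^L)$ is a difference of sections. The points $y_v$ and $\pi_v(y_v)$ lie in one class, and there are $2N-2$ non-root nodes. Lemma 1 gives

$$|F(\mathbf x)-\tilde F(\mathbf x)|\le4N\eta\Gamma\qquad\text{for all }\mathbf x\in T. \tag{3}$$

*(ii) The set $P$.* We show that

$$P=\operatorname{conv}\{(\mathbf x,\tilde F(\mathbf x)):\mathbf x\in T\}.$$

The indicator vector of a run solves (P), which gives one inclusion. The converse is the usual argument for dynamic programs [18]. Let $\lambda$ solve (P). Draw $y_o$ with probabilities $\lambda_{o,\cdot}$. Given $y_p$ and a child $v$, draw $y_v$ among the candidates with $\pi_v(y)=y_p|_v$, with probabilities proportional to $\lambda_{v,y}$.

The balance equations show inductively that this is possible with probability one, and that $y_v$ has distribution $\lambda_{v,\cdot}$. The candidates drawn form the run of a random point $\mathbf X\in T$. The last line of (P) then reads $(\mathbf x,t)=\mathbb E(\mathbf X,\tilde F(\mathbf X))$.

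*(iii) Comparison of $P$ with $K$.* For $\mathbf x\in B$, let $\mathbf Y\in T$ have independent coordinates, with $Y_i$ distributed on the two points that Lemma 2 assigns to $x_i$ and with mean $x_i$. Replacing the coordinates one at a time and using (2) gives

$$|F(\mathbf x)-\mathbb EF(\mathbf Y)|\le4N\eta\Gamma .$$

Combine this with (3) and take convex combinations. Every point of $K$ is then within vertical distance $8N\eta\Gamma=\epsilon\Gamma/8$ of a point of $P$ over the same $\mathbf x$. By (3) and (ii), the same holds with $K$ and $P$ exchanged.

Property 3 now gives

$$\frac\Gamma4\le\frac\Gamma2-\frac{\epsilon\Gamma}4\le G\le\Gamma+\frac{\epsilon\Gamma}4\le\frac{5\Gamma}4 .$$

The margin $\epsilon G/2$ thus lies between $\epsilon\Gamma/8$ and $5\epsilon\Gamma/8$. The lower estimate shows that $K\subseteq R$. The upper estimate shows that (1) holds, with error at most $3\epsilon\Gamma/4$.

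*(iv) Size.* Since $\lceil1/\eta\rceil\le Q$, each leaf has at most $2Q^2$ candidates. Each of the $N-1$ internal nodes has at most $Q^2$ candidates. There is one inequality per candidate, and there are two for the margin. The total is at most $3NQ^2$.

For $x_1\cdots x_N$, use two points at each leaf and a grouping that adds one variable at a time. Every node then has at most $2Q$ candidates, and $Q=\lceil64N/\epsilon\rceil$.

*(v) Running time.* For rational polynomial data, use the uniform grids of Lemma 2. The degree of $F$ in one variable is at most the length of the data, multiplied by $d\le Q$ in the single-use case. All candidates are grid points, so the values of $s_v$ and $F$ at them are rational numbers of length polynomial in $Q$ and the length of the data.

The classes for type B are found by comparisons. For type A, start from any basis chosen from $s_v(C_v)-a_0$. Whenever some point has a coordinate $|c_j|>2$, exchange $a_j$ for that point. Each exchange at least doubles the absolute determinant, which is a nonzero rational number of polynomial length. Hence there are polynomially many exchanges. STEP 5 consists of two linear programs. ■

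For general continuous factors, STEP 1 requires the extreme points of level sets of univariate functions. All later steps involve finite sets only. For a product, the guarantee holds for every grouping, so there is no need to search among the orders counted in [17].

## 5. Accuracy at a Prescribed Point

Near the boundary of $B$, the gap $\gamma(\mathbf x)$ may be far smaller than $\Gamma$. For generating a cut at a given point, an error proportional to the gap at that point is more useful. For an interior point $\bar{\mathbf x}$, put

$$\rho_i=\min(\bar x_i-x_i^L,\ x_i^U-\bar x_i),\qquad \kappa=\min_i\frac{\rho_i}{x_i^U-x_i^L}.$$

THEOREM 2 *Let $F$ be of type A, B or C, let $\bar{\mathbf x}$ be an interior point of $B$, and let $0<\epsilon\le1$. Put $\epsilon'=\epsilon/(3N+2)$ and $Q'=Q(\epsilon'/(64N))$. There is an $\epsilon$-relaxation $R$ of size $O(N^2Q'^2\log(1/\kappa))$ such that*

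$$\phi(\bar{\mathbf x})-\epsilon\gamma(\bar{\mathbf x})\le t\le\Phi(\bar{\mathbf x})+\epsilon\gamma(\bar{\mathbf x})\qquad\text{for all }(\bar{\mathbf x},t)\in R .$$

*For rational polynomial data and rational $\bar{\mathbf x}$, a relaxation with this accuracy can be computed in time polynomial in $Q'$ and the length of the input.*

**Proof:** For $k=0,\dots,\lceil\log_2(1/\kappa)\rceil$, let

$$B^k=\{\mathbf x\in B:\ |x_i-\bar x_i|\le2^k\rho_i\ \text{ for all } i\}.$$

The last of these boxes is $B$. Let $\sigma_i\in\{-1,1\}$ point from $\bar x_i$ toward a farthest end of its interval. Then $\sigma_i(x_i-\bar x_i)\ge-\rho_i$ throughout $B$. For $k\ge1$, put

$$B^{k,i}=\{\mathbf x\in B^k:\ \sigma_i(x_i-\bar x_i)\ge2^{k-1}\rho_i\},$$

retaining only those boxes that have nonempty interior.

A point of $B^k\setminus B^{k-1}$ satisfies the last inequality strictly for some $i$. Thus $B^0$ and the retained boxes cover $B$. Call them the pieces. On each piece $j$, take an $\epsilon'$-relaxation $R_j$ from Theorem 1, and let $\Gamma_j$ be the largest gap of $F$ restricted to that piece.

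Let $R$ be the convex hull of the union of the $R_j$. It contains the graph of $F$. By the formulation of Balas [5], its size is at most the sum of their sizes plus the number of pieces. This gives the stated size and running time.

Every $(\mathbf x,t)\in R$ is a convex combination $\sum_j\mu_j(\mathbf x^j,t^j)$ with $(\mathbf x^j,t^j)\in R_j$. The convex envelope on a piece is at least $\phi$, and $\phi$ is convex. Therefore

$$t\ge\phi(\mathbf x)-\epsilon'\sum_j\mu_j\Gamma_j. \tag{4}$$

The analogous upper bound holds with $\Phi$. Since $\Gamma_j\le\Gamma$, the set $R$ is an $\epsilon$-relaxation. It remains to bound the sum in (4) when $\mathbf x=\bar{\mathbf x}$.

If $\mathbf y\in B^k$, then $\mathbf y'=\bar{\mathbf x}-2^{-k}(\mathbf y-\bar{\mathbf x})$ belongs to $B$, and

$$\bar{\mathbf x}=\frac{\mathbf y+2^k\mathbf y'}{1+2^k}.$$

Concavity and nonnegativity of $\gamma$ give $\gamma(\mathbf y)\le(1+2^k)\gamma(\bar{\mathbf x})$. Every piece contained in $B^k$ thus has $\Gamma_j\le(1+2^k)\gamma(\bar{\mathbf x})$.

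Distant pieces can carry only small weights. For each $i$,

$$0=\sum_j\mu_j\sigma_i(x_i^j-\bar x_i)\ge\rho_i\Big(\sum_{k\ge1}2^{k-1}\mu_{k,i}-1\Big),$$

where $\mu_{k,i}$ is the weight of $B^{k,i}$. Since $1+2^k\le3\cdot2^{k-1}$ for $k\ge1$, it follows that

$$\sum_j\mu_j\Gamma_j\le\Big(2+3\sum_i\sum_{k\ge1}2^{k-1}\mu_{k,i}\Big)\gamma(\bar{\mathbf x})\le(3N+2)\gamma(\bar{\mathbf x}).$$

Substitution in (4) and in the analogous upper bound completes the proof. ■

The dual solution of the linear program at $\bar{\mathbf x}$ gives an affine underestimator valid on all of $B$. At $\bar{\mathbf x}$ it is within $\epsilon\gamma(\bar{\mathbf x})$ of the best possible value. Envelope values at a boundary point depend only on the smallest face containing it, so they are obtained by first fixing the corresponding variables.

The next section shows that the dependence on $\epsilon$ and $w$ is necessary.

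## 6. Limits on Size and Exactness

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices whose sum it is. The following theorem of Braun and Pokutta [7], which builds on Rothvoss [27], will be used.

> For even $m$, index the rows of a matrix by the odd vertex sets $U$ of the complete graph on $m$ vertices, and its columns by the perfect matchings $M$. Let $\delta(U)$ be the set of edges leaving $U$. The matrix with entries $|M\cap\delta(U)|-\tfrac12$ has nonnegative rank $2^{\Omega(m)}$.

Encoding a hard polytope by knapsack equations is a known device; see [25].

THEOREM 3 *There is a constant $c>0$ with the following property. For every $w\ge1$ and $0<\epsilon\le cw^{-8}$, there is a sum of $w$ products of affine univariate functions on $[0,1]^N$, with $N=O(w^2\log^2(1/\epsilon))$, all of whose $\epsilon$-relaxations have size at least $(1/\epsilon)^{cw}$.*

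*Moreover, for infinitely many $N$ there is a positive box on which the convex hull of the graph of $x_1\cdots x_N$ has size $2^{\Omega(\sqrt N)}$.*

**Proof:** Let $b$ be the largest even integer with $16^b\le\epsilon^{-1/2}$, and put $m=wb$. If $c$ is small enough, then $b\ge\frac1{16}\log_2(1/\epsilon)$ and $m$ is as large as needed. Label the vertices of the complete graph by pairs $(g,j)$, where $1\le g\le w$ and $0\le j<b$. Use one variable $x_e$ for each edge, so that $N=\binom m2$.

Let $\deg_{\mathbf x}(g,j)$ be the sum of the variables on the edges at $(g,j)$. Define

$$W_g(\mathbf x)=\sum_{j=0}^{b-1}2^j\deg_{\mathbf x}(g,j)=\sum_ea_{ge}x_e,\qquad W^*=2^b-1 .$$

Put $\theta=1/(m2^b)$ and $\Lambda=3m/\theta^2$, and set

$$\begin{aligned}
F(\mathbf x)&=\Lambda\exp(-\theta W^*)\sum_{g=1}^w\prod_e\big[1+(\exp(\theta a_{ge})-1)x_e\big],\\
A(\mathbf x)&=\Lambda\sum_{g=1}^w\big[1+\theta(W_g(\mathbf x)-W^*)\big].
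\end{aligned}$$

At a vertex of the cube,

$$F=\Lambda\sum_g\exp\big(\theta(W_g-W^*)\big),\qquad |\theta(W_g-W^*)|\le1 .$$

Since $F$ is multilinear, $0<F\le3w\Lambda$ on the whole cube. Using $b^4\le4^b$ for even $b$, we obtain

$$\Gamma\le9m^44^b\le9w^416^b\le9\sqrt c/\epsilon .$$

Hence $\epsilon\Gamma\le\frac12$ if $c$ is small enough.

For $|s|\le1$ we have $\exp(s)-1-s\ge s^2/3$. At a vertex of the cube, therefore, $F-A=0$ if all $W_g=W^*$, and $F-A\ge m$ otherwise.

Suppose that nonnegative integers $n_0,\dots,n_{b-1}$ satisfy $\sum_j2^jn_j=W^*$. Then $\sum_jn_j\ge b$, with equality only if every $n_j=1$. To see this, repeatedly replace two equal powers of two by their sum. Each replacement lowers the number of terms, and the process ends at the binary expansion of $W^*$. Consequently a vertex of the cube with all $W_g=W^*$ either is a perfect matching or has at least $m/2+1$ edges.

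For every odd set $U$, it follows that

$$F(\mathbf x)-A(\mathbf x)+\sum_ex_e-\frac m2+\sum_{e\in\delta(U)}x_e-1\ge0 \tag{5}$$

at every vertex of the cube. There are three cases.

- If some $W_g\ne W^*$, the left side is at least $m-m/2-1\ge0$.
- For a perfect matching, at least one edge leaves $U$.
- In the remaining case, $F=A$ and $\sum_ex_e-m/2\ge1$.

By multilinearity, (5) holds on the whole cube. Its other terms are affine, so it remains true with $\phi$ in place of $F$. Every point of an $\epsilon$-relaxation $R$ therefore satisfies

$$t-A(\mathbf x)+\sum_ex_e-\frac m2+\sum_{e\in\delta(U)}x_e-\frac12\ge0. \tag{6}$$

For a perfect matching $M$, the point $(M,F(M))$ lies in $R$, and the left side of (6) there equals $|M\cap\delta(U)|-\frac12$.

Suppose that $R$ is the projection of a polyhedron with $n$ inequalities. By Farkas' lemma, on that polyhedron the left side of (6) is a nonnegative combination of the $n$ slacks and the constant $1$. Evaluate these identities at one lift of each point $(M,F(M))$. As in [32], this shows that the matrix in the quoted theorem has nonnegative rank at most $n+1$. Hence $n\ge2^{\Omega(wb)}\ge(1/\epsilon)^{cw}$, after decreasing $c$ if necessary.

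For $w=1$, all $a_{1e}$ are positive. An affine change of each variable turns $F$ into a positive multiple of the monomial on a positive box. Its convex hull is an $\epsilon$-relaxation, and so has size $2^{\Omega(m)}=2^{\Omega(\sqrt N)}$. ■

For these functions Theorem 1 gives size $(1/\epsilon)^{O(w)}$, so the two bounds agree up to the constant in the exponent.

A recent preprint [24] shows that the same matching matrix has positive semidefinite rank $2^{\Omega(m)}$. Using that result and the factorization theorem of [11] in the rank argument above extends Theorem 3 to projections of linear matrix inequalities, with size measured by the order of the matrix.

THEOREM 4 *Given integers $r_i\ge2$, it is NP-hard to compute the convex envelope of $x_1\cdots x_N$ over $\prod_i[1,r_i]$ at the center of the box.*

**Proof:** Deciding whether the $r_i$ can be split into two groups with equal products is NP-complete [23]. Since the function is multilinear, its envelope at the center is the least value of $\mathbb E\prod_iX_i$ over random vertices $\mathbf X$ with $\Pr(X_i=r_i)=\frac12$ for all $i$.

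By the inequality of arithmetic and geometric means, this expectation is at least $(\prod_ir_i)^{1/2}$. Equality forces a vertex at which the product has exactly this value, and hence an equal split. Conversely, an equal split gives two opposite vertices which, with equal weights, attain the bound. ■

## 7. Single-Use Equations with Arbitrary Operations

Consider now a grouping with continuous functions $f_i$ at the leaves and an arbitrary continuous bivariate function $g_v$ at each internal node. Let $s_v$ be the value of the subexpression at $v$, and let $F=s_o$. Quotients, exponentials and trigonometric functions are allowed wherever they are continuous. Scale the box to $B=[0,1]^N$ and put

$$Z=\{\mathbf x\in B:\ F(\mathbf x)=0\}.$$

The tightest convex relaxation of the equation is $\operatorname{conv}Z$.

An **interval operation** returns the exact range of one $f_i$ over an interval, or of one $g_v$ over a product of intervals. On request, it also returns an argument at which a prescribed value of that range is attained. In this section we count interval operations and exact real arithmetic operations, including comparisons.

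LEMMA 3 *Given $\ell\in\mathbb R^N\setminus\{0\}$ and an integer $M\ge1$, a total of $O(N(M+N)^2)$ operations suffices either to establish that $Z$ is empty or to find $\mathbf q\in Z$ with*

$$\ell^T\mathbf q\le\min_{\mathbf x\in Z}\ell^T\mathbf x+N\|\ell\|_1/M .$$

**Proof:** Let $\mathbf x^0$ be a vertex of $B$ minimizing $\ell^T\mathbf x$. Put $h=\|\ell\|_1/M$ and define the integer costs

$$k_i(t)=\lceil\ell_i(t-x_i^0)/h\rceil\ge0 .$$

Their sum is at most $M+N$ on $B$. For $0\le k\le M+N$, let $I_v(k)$ be the set of values of $s_v$ at points of $B_v$ with total cost at most $k$.

At a leaf, these points form a closed interval containing $x_i^0$. Thus $I_i(k)$ is given by one interval operation. At a node $p$ with children $v,v'$, the two subexpressions have no variable in common, so

$$I_p(k)=\bigcup_{j=0}^k g_p\big(I_v(j)\times I_{v'}(k-j)\big).$$

Inductively, each set in this union is a compact interval containing the value of $s_p$ at $\mathbf x^0$. The union is therefore a compact interval as well. All the intervals are computed within the stated number of operations.

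If $0\notin I_o(M+N)$, then $Z$ is empty. Otherwise let $k^*$ be the least $k$ with $0\in I_o(k)$. Tracing the value $0$ down the tree gives $\mathbf q\in Z$ of total cost at most $k^*$. For every $\mathbf x\in Z$,

$$\ell^T(\mathbf q-\mathbf x^0)\le hk^*\le h\sum_ik_i(x_i)\le\ell^T(\mathbf x-\mathbf x^0)+Nh .$$

■

This is the dynamic program over costs used for the knapsack problem [14], with an interval stored for each cost. Combining it with an iteration of the type introduced by Gilbert [10] gives a separation procedure.

THEOREM 5 *Let $F$ be a single-use expression with arbitrary continuous operations on $B=[0,1]^N$. For $\bar{\mathbf x}\in B$ and $0<\epsilon\le1$, a total of $O(N^5/\epsilon^4)$ operations suffices to do one of the following:*

*(i) establish that $Z$ is empty;*

*(ii) find a linear inequality that holds on $Z$ and is violated by $\bar{\mathbf x}$;*

*(iii) find a convex combination of points of $Z$ within Euclidean distance $\epsilon$ of $\bar{\mathbf x}$.*

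**Proof:** Use Lemma 3 once to obtain either (i) or a first point $\mathbf p\in Z$. Put $M=\lceil2N^{3/2}/\epsilon\rceil$ and repeat the following step.

Set $\ell=\mathbf p-\bar{\mathbf x}$ and $a=\|\ell\|_2^2$. If $a\le\epsilon^2$, stop with (iii). Otherwise apply Lemma 3 to $\ell$. Its error is at most

$$N^{3/2}\sqrt a/M\le\epsilon\sqrt a/2\le a/2 .$$

Hence $\ell^T\mathbf x\ge\ell^T\mathbf q-a/2$ holds on $Z$. If $\bar{\mathbf x}$ violates this inequality, stop with (ii).

In the remaining case, $\ell^T(\mathbf p-\mathbf q)\ge a/2$. Replace $\mathbf p$ by $\mathbf p+\tau(\mathbf q-\mathbf p)$, where $\tau=a/(2N)\le\frac12$. The new point lies in $\operatorname{conv}Z$. Its squared distance from $\bar{\mathbf x}$ is at most

$$a-\tau a+\tau^2N=a-\frac{a^2}{4N}.$$

Unless this distance is zero, $1/a$ thus increases by at least $1/(4N)$. There are at most $4N/\epsilon^2+1$ steps, and each costs $O(N^4/\epsilon^2)$ operations. ■

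No Lipschitz constant or condition number enters this bound. For nonconstant $F$, the equation $F(\mathbf x)-t=0$ is again single-use. Theorem 5 therefore also applies to the convex hull of the graph, with $t$ scaled by the range of $F$. For this general class the range cannot be replaced by the gap.

THEOREM 6 *Unless P = NP, no algorithm with running time polynomial in $1/\epsilon$ and the length of the data computes $\phi$ at the center of $[0,1]^N$ within $\epsilon\Gamma$ for all functions $g(\sum_if_i(x_i))$, where $g$ and the $f_i$ are continuous and piecewise linear with rational data.*

**Proof:** Let $a_1,\dots,a_N$ be positive integers with sum $2b$, where $b$ is an integer. Deciding whether some subset has sum $b$ is NP-complete [9]. Put $\tau=1/(4N)$ and

$$\begin{aligned}
u(t)&=\min\{1,\ 8bt,\ 8b(1-t)\}, & f_i(t)&=a_it+\tau u(t),\\
\chi(s)&=\max\{0,\ 1-2|s-b|\}, & g(s)&=s-\tau\chi(s).
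\end{aligned}$$

With $s=\sum_if_i(x_i)$, we have

$$F(\mathbf x)-\mathbf a^T\mathbf x=\tau\Big(\sum_iu(x_i)-\chi(s)\Big).$$

Subtracting an affine function does not change the gap, so $\Gamma\le(N+1)\tau$.

If a subset has sum $b$, then $F=b-\tau$ at two opposite vertices. Thus $\phi\le b-\tau$ at the center.

Suppose that no subset has sum $b$. If some $u(x_i)=1$, then $F(\mathbf x)\ge\mathbf a^T\mathbf x$. Otherwise each $x_i$ is within $1/(8b)$ of $0$ or $1$. Then $s$ is within $\frac14+\frac14$ of a subset sum, which is an integer different from $b$. Hence $\chi(s)=0$, and again $F(\mathbf x)\ge\mathbf a^T\mathbf x$. It follows that $\phi\ge b$ at the center.

Accuracy $\epsilon=1/(3(N+1))$ distinguishes the two cases. ■

In particular, the condition on $g$ in type C cannot simply be omitted from a polynomial-time version of Theorem 1.

## 8. Summary and Conclusions

A linear relaxation was constructed that approaches both envelopes of a product of continuous univariate functions, on any box, to within a fraction $\epsilon$ of their largest gap. Its size is polynomial in $N$ and $1/\epsilon$, and does not grow as the box shrinks. The construction extends to sums of a fixed number of products, single-use expressions with polynomial operations, and convex or concave functions of a separable sum. It can be refined to give the same relative accuracy at one prescribed interior point.

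The lower bounds show that, for products, neither an exact linear description of polynomial size nor a size polynomial in $N$ and $\log(1/\epsilon)$ is possible in general. For arbitrary continuous single-use equations, exact interval operations approximate the convex hull of the solution set relative to the box.

These results concern the relaxation of individual functions and equations. They do not bound the number of boxes needed to solve a system. The constants have not been optimized, and no computational tests are reported. It remains open whether one linear program of polynomial size can attain the accuracy of Theorem 2 at all points simultaneously.
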